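\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ra}[1]{R_{\mathrm{adv}}^{#1}}
\newcommand{\Da}{\Delta_{\mathrm{adv}}}
\DeclareMathOperator{\conv}{conv}
\begin{document}

\title{When Does Domain Mixup Learn Fair Robustness? An Exact Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial training can leave one class much less robust than another. Domain mixup was proposed as a remedy: mix samples within each class, then train as usual. We determine when this can attain the optimal worst-class adversarial risk on the original data, for two classes, linear classifiers, and any prior, norm and attack radius. The mixing weights may depend on the data in any way. For affine-invariant families of regular, compactly supported densities in dimension $d\ge2$, the optimum is attainable if and only if every class has Dupin floating bodies. One rule, based on Tukey depth, succeeds whenever any rule does. It has excess risk $O(\sqrt{d/n})$ from $n$ samples per class and covers all symmetric log-concave classes. Averaging many samples is far weaker: on log-concave families it equalizes the risks if and only if the classes are elliptical with a common generator. For arbitrary balanced classes, no mixing rule improves on the factor $2$ that adversarial training achieves unaided. In contrast, an augmentation that leaves the convex hull attains the optimum for all balanced classes with compactly supported densities.
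\end{abstract}

\section{Introduction}
Small, deliberately chosen changes to an input can reverse the decision of an accurate classifier \cite{goodfellow}. The standard defense, adversarial training (AT) \cite{madry}, minimizes the error under the worst admissible change. That error is averaged over the classes, so AT is free to protect one class at the expense of another, and it often does \cite{xu,benz,ma}. A medical screening system, for example, may be robust on average and still be easy to fool on the patients who are ill.

Most remedies change the training objective by adapting class weights or attack radii \cite{xu,wat,taming}. Zhong and Tandon \cite{zt} proposed changing only the data. Their \emph{domain mixup} applies mixup \cite{mixup} within each class and passes the result to ordinary AT. They computed the class-wise risks of the resulting linear classifier for isotropic Gaussian classes and reported smaller disparities on CIFAR-10. The risks in their Theorems 3 and 4 are probabilities under the \emph{mixed} distribution, whereas a deployed classifier faces unmixed inputs. Their analysis therefore leaves open whether mixing within classes can deliver fair robustness on the real data, and for which data.

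Other studies treat particular interventions without an adversary. Mixup across subgroups of a class is analyzed for Gaussian data in \cite{lisa,welfert}, subsampling in \cite{chaudhuri}, and synthetic balancing of groups in \cite{mzz}. We know of no earlier necessary and sufficient condition for class-wise mixing to reach the worst-class optimum, and of no lower bound valid for all mixing rules.

\textbf{Main Contributions} We keep the theoretical setting of \cite{zt} (two classes, linear classifiers, $0/1$ loss), drop the Gaussian assumption, and measure risk on the original distribution.
\begin{itemize}
\item We construct a mixing rule that attains the worst-class optimum whenever the directional quantiles of each class are convex, that is, whenever floating bodies exist. It loses at most a factor $e$ on all log-concave classes (Theorem~\ref{th:depth}).
\item We prove that this condition is necessary for \emph{every} mixing rule on compactly supported classes, even a rule that knows the class distribution, the prior and the attack (Theorem~\ref{th:iff}).
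\item We show that equal mixing weights work on a log-concave family exactly when it is a single elliptical family (Theorem~\ref{th:equal}). The proof rests on a uniqueness theorem for the Cram\'er transform.
\item We show that, without distributional assumptions, the best approximation factor for balanced classes is exactly $2$, the same as without mixing. Leaving the convex hull removes the need for floating bodies (Theorem~\ref{th:two}).
\end{itemize}

Several classical ideas enter. Minimax linear rules separate two ellipsoids in \cite{ab,mpm}, depth is used for classification in \cite{gc}, and the balancing of error exponents by averaging goes back to Chernoff \cite{chernoff}. The relation between depth and floating bodies is surveyed in \cite{nsw}. Depth and the Cram\'er transform of log-concave laws are compared quantitatively in \cite{bc}.

\section{Preliminaries and Problem Statement}
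The label $y\in\{-1,+1\}$ equals $+1$ with probability $\alpha\in(0,1)$, and $\alpha_{\min}=\min\{\alpha,1-\alpha\}$. The classes have laws $(P_-,P_+)$ on $\R^d$. The adversary may move an input by $\epsilon\ge0$ in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Natural training is the case $\epsilon=0$. We write $|\cdot|$ for the Euclidean norm.

\vspace{5pt}
\noindent\textbf{Class-wise Adversarial Risk} Let $f(x)=\mathrm{sign}(\ip wx+b)$ with $w\ne0$ and $b\in[-\infty,\infty]$. We parametrize it as $f=(w,\theta)$, where $\theta=-b-\epsilon\|w\|_*$. Counting ties as errors, the inputs of the two classes that can be attacked are
\begin{align*}
E_-(f)&=\{x:\ip wx\ge\theta\},\\
E_+(f)&=\{x:\ip wx\le\theta+2\epsilon\|w\|_*\}.
\end{align*}
The class-wise risks are $\Ra{\pm1}(f)=P_\pm(E_\pm(f))$. The worst-class risk and the disparity are
\begin{align*}
W(f)&=\max\{\Ra{+1}(f),\Ra{-1}(f)\},\\
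\Da(f)&=|\Ra{+1}(f)-\Ra{-1}(f)|,
\end{align*}
and $W^*=\inf_fW(f)$.

\vspace{5pt}
\noindent\textbf{Depth and Floating Bodies} The Tukey depth $D_P(x)$ is the infimum of $P(H)$ over closed halfspaces $H\ni x$. Its upper level sets are closed and convex, and it is continuous when $P$ has a density \cite{nsw}.

\begin{definition}(Floating Distribution)
A law $P$ is \emph{regular} if it has a density and the support of each one-dimensional projection is an interval. For $X\sim P$, $0<p<1$ and $w\ne0$, define $q_p(w)$ by $\Pb(\ip wX\ge q_p(w))=p$, and put $q_p(0)=0$. A regular law is \emph{floating} if $q_p$ is convex for every $p<1/2$.
\end{definition}
In geometric terms, all hyperplanes that cut off mass $p$ touch one convex set, Dupin's floating body. Regular elliptical laws are floating, since their quantile functions have the form $\ip w\mu+c_p\sqrt{w^\top\Sigma w}$ with $c_p\ge0$. Below, log-concave laws always have densities, and affine images are taken under invertible maps.

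\begin{proposition}\label{pr:geo}(Known Geometric Facts)
\begin{enumerate}
\item Every law on $\R^d$ has a point of depth at least $1/(d+1)$ (the centerpoint theorem, see \cite{nsw}).
\item The mean of a log-concave law has depth at least $1/e$ (Gr\"unbaum's inequality, see \cite{lv}).
\item Every centrally symmetric log-concave law is floating \cite{mr,lls,bobkov}.
\item If all hyperplanes through some point bisect a convex body, the body is centrally symmetric (Funk's theorem, see \cite{nsw}).
\end{enumerate}
\end{proposition}

Let $\Lambda(t)=\log\E e^{\ip tX}$, and let $\Lambda^*(x)=\sup_t\{\ip tx-\Lambda(t)\}$ be the Cram\'er transform. Write $\bar X_k$ for the average of $k$ independent copies of $X$.

\begin{proposition}\label{pr:cramer}\cite{brown,dz} (Tilts and Large Deviations)
Let $X\sim P$ be log-concave. The set $\{\Lambda<\infty\}$ is open. Each interior point $x$ of the support is the mean of exactly one tilted law $Q=e^{\ip t\cdot-\Lambda(t)}P$, and
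\begin{gather*}
\Lambda^*(x)=\mathrm{KL}(Q\|P),\qquad\nabla\Lambda^*(x)=t,\\
\Pb(\ip t{\bar X_k}\ge\ip tx)\le e^{-k\Lambda^*(x)}.
\end{gather*}
For open $G$, $\liminf_k\frac1k\log\Pb(\bar X_k\in G)\ge-\inf_G\Lambda^*$. For $d=1$, $\Lambda^*$ increases strictly from $0$ to $\infty$ between the mean and either end of the support.
\end{proposition}

\begin{definition}(Mixing Rule)
An \emph{augmentation rule} $T$ assigns a training law $T(P)$ to each class law $P$. It may depend on the label, $\alpha$, the norm and $\epsilon$, but not on the law of the other class. It is a \emph{mixing rule} if $T(P)$ is supported in the closed convex hull of the support of $P$. AT on the augmented data minimizes
\[
L(f)=\alpha\,T(P_+)(E_+(f))+(1-\alpha)\,T(P_-)(E_-(f)).
\]
\end{definition}
Mixing rules include domain mixup with any number of samples and any data-dependent weights, interpolation between neighbors \cite{smote}, and pruning or reweighting within a class.

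\vspace{5pt}
\noindent\textbf{Problem Statement} We say that $T$ \emph{guarantees} $\beta$ on $(P_-,P_+)$ if some classifier has strictly smaller $L$ than every classifier with $W>\beta$. When $L$ has minimizers, this just says that all of them satisfy $W\le\beta$. A sequence $T_k$ is \emph{fair} on a family $\mathcal P$ if, for each pair from $\mathcal P$ with $W^*<1/2$ and each $\eta>0$, it guarantees $W^*+\eta$ for all large $k$. We call $\mathcal P$ \emph{affine-invariant} if it contains all affine images of its members, as the Gaussian family does. We ask which such families admit fair mixing rules.

For regular classes, fairness also forces $\Da\to0$. The risks are continuous on the compact set $\{|w|=1\}\times[-\infty,\infty]$, so all limit points of the trained classifiers minimize $W$. A minimizer has equal risks, since otherwise a small change of $\theta$ would reduce the larger one.

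\section{Main Results and Discussion}
We first construct a mixing rule and bound its risk (Theorem~\ref{th:depth}), and then prove the matching converse (Theorem~\ref{th:iff}). After that we restrict the rule to equal weights (Theorem~\ref{th:equal}), and finally consider arbitrary distributions (Theorem~\ref{th:two}).

\vspace{5pt}
\noindent\textbf{Depth Mixup} Take $n>d$ samples of one class, and let $\hat D$ be the depth under their empirical law. Consider the $N$ nonempty subsets $S$ of the sample that are cut out by closed halfspaces. Mix each such subset into a point $z_S\in\conv S$ of largest depth $\hat D$. Give $z_S$ the probability
\[
2^{\,n\hat D(z_S)-n}/N,
\]
and put the remaining probability on the point $z_{\mathrm{all}}$ obtained from the whole sample. The rule uses neither the prior nor the attack.

\begin{theorem}\label{th:depth}(Achievability)
Let $\rho=1$ if both classes are floating, $\rho=e$ if both are log-concave, and $\rho=d+1$ in general. For a universal constant $C$, let
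\[
\gamma_n=C\sqrt{\frac{d+\log(1/\delta)}n}+\frac1n\log_2\frac1{\alpha_{\min}}.
\]
Apply depth mixup to $n$ independent samples of each class. With probability at least $1-\delta$, simultaneously for all priors, norms and radii with $W^*+\gamma_n<1/2$, every minimizer $\hat f$ of $L$ satisfies
\[
W(\hat f)\le\rho\,(W^*+\gamma_n).
\]
\end{theorem}
See Appendix~\ref{ap:depth} for the proof.

\begin{remark}
The training mass of a halfspace is governed by its deepest mixed point. For a floating law, the largest depth in a halfspace of mass $p\le1/2$ is exactly $p$. So $L$ behaves like a multiple of $2^{n\Ra{+1}}+2^{n\Ra{-1}}$, and minimizing this sum nearly minimizes the larger risk. The construction takes time exponential in $d$. Its purpose is to identify what mixing can achieve.
\end{remark}

\begin{theorem}\label{th:iff}(Characterization)
Let $d\ge2$, and fix any prior, norm and $\epsilon\ge0$. Let $\mathcal P$ be an affine-invariant family of regular, compactly supported laws. Some sequence of mixing rules is fair on $\mathcal P$ if and only if every $P\in\mathcal P$ is floating.

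If $P\in\mathcal P$ is not floating, there are $\eta>0$ and eight pairs of affine images of $P$, each with $W^*<1/2$, such that no mixing rule guarantees $W^*+\eta$ on all eight.
\end{theorem}
The proof is in Appendix~\ref{ap:iff}.

\begin{remark}
Balancing the classes or knowing the attack does not enlarge the set of solvable families. If any mixing rules are fair for one prior and one attack, then depth mixup is fair for all priors and attacks. The converse also holds, with the same proof, if outputs may lie in any fixed dilation of the convex hull about the mean.
\end{remark}

\begin{remark}
Suppose the classes are uniform on affine images of a convex body $K$. Then fair mixing is possible \emph{if and only if $K$ is centrally symmetric}. Indeed, for a floating law $q_{1/2}$ is convex and odd, hence linear, so all halving hyperplanes pass through one point. Parts 3 and 4 of Proposition~\ref{pr:geo} finish the argument. Thus parallelograms admit fair mixing and triangles do not.
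\end{remark}

\noindent\textbf{Equal-Weight Mixup} The mechanism identified in \cite{zt} is variance reduction, which is strongest for equal weights. Let $T_k(P)$ be the law of $\bar X_k$. Repeating midpoint mixup $m$ times gives $k=2^m$.

\begin{theorem}\label{th:equal}(Rigidity of Equal Weights)
Let $d\ge1$, and fix any prior, norm and $\epsilon\ge0$. For a nonempty affine-invariant family $\mathcal P$ of log-concave laws, the following are equivalent.
\begin{enumerate}
\item[(a)] Equal-weight mixup is fair on $\mathcal P$.
\item[(b)] For each pair from $\mathcal P$ with $W^*<1/2$, the trained classifiers satisfy $\Da\to0$ as $k\to\infty$.
\item[(c)] $\mathcal P$ consists of the affine images of one rotation-invariant law.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:equal}. The substantial implication is (b)$\Rightarrow$(c).

\begin{remark}
Outside case (c), heavy mixing can do harm. Take $d=1$, a Laplace class and a narrow uniform class, placed as in Appendix~\ref{ap:equal} so that both error exponents equal $r$. Their Cram\'er transforms give limiting risks asymptotic to $e^{-r-1}/r$ and $e^{-r-1}$, respectively, as $r\to\infty$. As the uniform class narrows, $W^*$ is at most the first risk plus $o(1)$. So $W/W^*$ is unbounded, although both classes are symmetric and log-concave and depth mixup is fair on them.
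\end{remark}

For balanced classes, AT without any mixing already gives $W\le\Ra{+1}+\Ra{-1}\le2W^*$. In general this is the best that mixing can guarantee.

\begin{theorem}\label{th:two}(Arbitrary Distributions)
Let $d\ge2$ and $\alpha=1/2$, and fix any norm and $\epsilon\ge0$.
\begin{enumerate}
\item[(a)] For each $0<p\le1/6$ there are four pairs of four-point distributions, each with $W^*=p$, such that no mixing rule guarantees a value below $2p$ on all four.
\item[(b)] There is a sequence of augmentation rules, independent of the attack, that is fair on all compactly supported densities.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:two}.

\begin{remark}
By part (b), treating the classes separately is not in itself an obstacle. The impossibility in Theorem~\ref{th:iff} arises because mixed samples stay near their class. The rule in (b) adds enormous noise and is an existence result only.
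\end{remark}

\section{Conclusion}
For binary linear classification, the reach of domain mixup depends on the freedom given to its weights. Among log-concave families, equal weights attain fair robustness exactly on single elliptical families. Among regular, compactly supported families, arbitrary convex weights attain it exactly on floating laws. For arbitrary balanced classes, mixing cannot improve the approximation factor of AT. These results concern exact minimization of the $0/1$ training risk. They do not cover nonlinear networks, and they do not exclude partial gains from mixup on a particular dataset.

\appendices
\section{Proof of Theorem \ref{th:depth}}\label{ap:depth}
\begin{proof}
Put $h(t)=\min\{t/\rho,1/2\}$. Let $P$ be either class, and count $\R^d$ among the halfspaces.

\emph{Step 1: each closed halfspace $H$ contains a point of depth at least $h(P(H))$.} We may assume $P(H)>0$. If $P$ is floating, let $p=\min\{P(H),1/2\}$, so that $H\supseteq\{x:\ip wx\ge q_p(w)\}$ for some $w\ne0$. The function $q_p$ is positively homogeneous and convex, also at $p=1/2$ by continuity. It is therefore a support function, and some $x$ satisfies $\ip vx\le q_p(v)$ for all $v$, with equality at $v=w$. Then $x\in H$ and $D_P(x)\ge p$. In the other two cases we use the standard argument for caps: apply part 2 or part 1 of Proposition~\ref{pr:geo} to $P$ conditioned on $H$.

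\emph{Step 2: the mixed mass of a halfspace.} By the Vapnik--Chervonenkis inequality \cite{dl}, with probability $1-\delta$ the empirical and true masses of all halfspaces differ, in both classes, by at most $\eta=C_0\sqrt{(d+\log(1/\delta))/n}$. On this event $|\hat D-D_P|\le\eta$.

Let $S\neq\emptyset$ be the set of samples in $H$. We claim that
\begin{equation}\label{eq:deep}
\hat D(z_S)\ge h(P(H))-3\eta.
\end{equation}
Set $t=h(P(H)-2\eta)$. Every closed halfspace $H'\supseteq S$ has $P(H')\ge P(H)-2\eta$, so by Step 1 it meets the closed convex set $\{D_P\ge t\}$. By strict separation, $\conv S$ meets this set too. Hence $\hat D(z_S)\ge t-\eta$, which gives \eqref{eq:deep}.

Let $\tilde P$ be the mixed law. If $P(H)>\eta$, then $S\ne\emptyset$ and $z_S\in H$, so
\begin{equation}\label{eq:low}
\tilde P(H)\ge2^{\,n(h(P(H))-3\eta-1)}/N.
\end{equation}
Every point of $H$ has $\hat D\le P(H)+\eta$. If $P(H)<h(1)-4\eta$, then $z_{\mathrm{all}}\notin H$ by \eqref{eq:deep} for $\R^d$, so
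\begin{equation}\label{eq:up}
\tilde P(H)\le2^{\,n(P(H)+\eta-1)}.
\end{equation}

\emph{Step 3: comparison.} Sauer's lemma gives $N\le(en/(d+1))^{d+1}$. For a suitable $C$ we thus have $4\eta+\frac1n\log_2(N/\alpha_{\min})\le\gamma_n$. The theorem is trivial if $W^*+\gamma_n\ge1/\rho$, so assume $W^*+\gamma_n<h(1)$. Applying \eqref{eq:up} to classifiers with $W\to W^*$ gives $L(\hat f)\le2^{n(W^*+\eta-1)}$. If $\Ra y(\hat f)>\eta$, then \eqref{eq:low} yields $h(\Ra y(\hat f))\le W^*+\gamma_n<1/2$. In either case $\Ra y(\hat f)\le\rho(W^*+\gamma_n)$.
\end{proof}

\section{Proof of Theorem \ref{th:iff}}\label{ap:iff}
For sufficiency, fix for each $P$ and $n$ a sample in its support that satisfies the uniform bound in Step 2 above with $\delta=1/2$, and apply depth mixup. These rules are fair by the proof of Theorem~\ref{th:depth}.

For necessity, fix $P\in\mathcal P$ and put $D^*=\max D_P\in(0,1/2]$. We compare the mixed laws of two negative classes by training each against the same positive class.

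\begin{lemma}\label{le:ex}
Let $A_1,A_2$ be affine images of $P$, let $\ell\ne0$ be a linear functional, and let $0<\omega<(\theta_2-\theta_1)/2$. Suppose that $p_i=A_i(\ell\ge\theta_i)$ satisfy $0<p_1<p_2<D^*$. There are $\eta>0$ and an affine image $B$ of $P$ such that both pairs $(A_i,B)$ have $W^*<1/2$, and every mixing rule that guarantees $W^*+\eta$ on both satisfies
\begin{multline*}
T(A_1)(\theta_1+\omega\le\ell\le\theta_2-\omega)\\
<T(A_2)(\theta_1-\omega\le\ell\le\theta_2+\omega).
\end{multline*}
\end{lemma}
\begin{proof}
Choose linear coordinates $x=(x_1,x')$ with $\ell(x)=x_1$, and put $c=2\epsilon\|e_1\|_*$. By continuity, a line through a deepest point of $P$ contains points of depths $p_1,p_2,D^*$, in this order. So $P$ has an affine image $B_1$ under which $z_i=(\theta_i+c)e_1$ has depth $p_i$ for $i=1,2$, and $z_0=(\theta_0+c)e_1$ has depth $D^*$ for some $\theta_0>\theta_2$. Let $B_M$ be the image of $B_1$ under $x\mapsto(x_1,Mx')$. For the pair $(A_i,B_M)$, the risk $\Ra{+1}(w,\theta)$ is the $B_1$-mass of
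\begin{equation}\label{eq:half}
\{x:w_1x_1+M\ip{w'}{x'}\le\theta+2\epsilon\|w\|_*\}.
\end{equation}

The depth of $z_i$ is attained by a halfspace with $z_i$ on its boundary. This halfspace misses $z_0$, so it has the form $\{x_1+\ip v{x'}\le\theta_i+c\}$. Take $w=(1,v/M)$ and $\theta=\theta_i+c-2\epsilon\|w\|_*$. Then $\Ra{+1}=p_i$ and $\Ra{-1}\to p_i$. Hence $\limsup_{M\to\infty}W^*\le p_i<1/2$.

We claim that if $M\to\infty$, $|w|=1$ and $\limsup W(w,\theta)\le p_i$, then $(w,\theta)\to(e_1,\theta_i)$. We pass to subsequences freely. Since $\Ra{-1}<1$, the threshold $\theta$ is bounded below. The set \eqref{eq:half} eventually has mass below $D^*$ and misses $z_0$, so
\begin{equation}\label{eq:miss}
\theta+2\epsilon\|w\|_*<w_1(\theta_0+c).
\end{equation}
Thus $\theta$ converges to a finite $\bar\theta$. If $M|w'|\to\infty$, then \eqref{eq:half} converges to a halfspace $\{\ip v{x'}\le0\}$. This contains $z_0$ and has mass at least $D^*$, which is impossible. So $Mw'$ converges to some $v$, and $w\to\pm e_1$.

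If $w\to-e_1$, then \eqref{eq:miss} gives $-\bar\theta\ge\theta_0$, so $\lim\Ra{-1}\ge1-p_i>p_i$. Therefore $w\to e_1$. The bound on $\Ra{-1}$ and regularity give $\bar\theta\ge\theta_i$. If $\bar\theta>\theta_i$, the limit of \eqref{eq:half} has $z_i$ in its interior, and by regularity its mass exceeds $p_i$. This proves the claim.

Let $\Omega$ be a ball containing the supports of $A_1,A_2$ and a point with $\ell=(\theta_1+\theta_2)/2$. Take $M$ large, $B=B_M$ and $\eta=1/M$. By the claim, whenever $W(f)\le W^*+\eta$ on $(A_i,B)$,
\begin{equation}\label{eq:sand}
\{\ell\ge\theta_i+\omega\}\subseteq E_-(f)\subseteq\{\ell>\theta_i-\omega\}\ \text{ within }\Omega.
\end{equation}
No classifier satisfies \eqref{eq:sand} for both values of $i$. Let $L_i$ be the training risk on $(A_i,B)$, and let $f_i$ be the classifier provided by the guarantee. Then $L_1(f_1)<L_1(f_2)$ and $L_2(f_2)<L_2(f_1)$. Adding these inequalities cancels the terms involving $T(B)$. With $E_i=E_-(f_i)$, we obtain
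\[
T(A_1)(E_1)-T(A_1)(E_2)<T(A_2)(E_1)-T(A_2)(E_2).
\]
Both mixed laws are supported in $\Omega$. There, \eqref{eq:sand} shows that $E_2\subseteq E_1$ and that $E_1\setminus E_2$ lies between the two slabs in the statement.
\end{proof}

\begin{proof}[Proof of necessity]
Suppose that $P$ is not floating.

\emph{Step 1: $q_p$ is nonconvex for some $p<D^*$.} Otherwise $q_{D^*}$ is convex by continuity, and is the support function of a compact convex set. An interior point of this set would have depth above $D^*$, by regularity and compactness of the sphere. So the set has zero width in some direction, that is, $q_{D^*}(w)+q_{D^*}(-w)=0$. This forces $D^*=1/2$, and then $P$ is floating, a contradiction.

\emph{Step 2: two light halfspaces cover a heavier one.} Choose $u=u_1+u_2$ with $q_p(u)>q_p(u_1)+q_p(u_2)$. The vectors $u_1,u_2$ are linearly independent, because $q_p$ is convex on lines through $0$ when $p<1/2$. Put
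\begin{align*}
H_i&=\{x:\ip{u_i}x\ge q_p(u_i)\},\\
H&=\{x:\ip ux\ge q_p(u_1)+q_p(u_2)\}.
\end{align*}
Then $H\subseteq H_1\cup H_2$ and $P(H)>p=P(H_i)$. Choose levels
\[
p<a<b<\beta_1<\beta_2<\min\{P(H),D^*\},
\]
and set $\tau_i=q_{\beta_i}(u)$. For small $\nu>0$, the slabs $S_i=\{x:|\ip ux-\tau_i|\le\nu\}$ are disjoint subsets of $H$. For each $i$ we find four pairs on which the guarantees imply
\begin{equation}\label{eq:goal}
T(P)(H_i)<T(P)(S_i).
\end{equation}
Summing over $i=1,2$ then gives $T(P)(H)<T(P)(H)$, which proves the theorem.

\emph{Step 3: proof of \eqref{eq:goal}.} We use an intermediate class that is long in direction $u_i$ and thin in direction $u$. Let $K$ be the convex hull of the support of $P$. Put
\[
t_1=q_p(u_i)-\omega,\qquad t_2=\max_{x\in K}\ip{u_i}x+\omega,
\]
with $\omega>0$ so small that $P(\ip{u_i}x\ge t_1)<a$. Write $\xi_a=q_a(u_i)$ and $\xi_b=q_b(u_i)<\xi_a$. Since $u_i$ and $u$ are independent, for all $M,\kappa>0$ there is an invertible affine map $g$ with
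\begin{align*}
\ip{u_i}{g(x)}&=t_2+M(\ip{u_i}x-\xi_a),\\
\ip u{g(x)}&=\tau_i-\tfrac\nu2+\kappa(\ip{u_i}x-\xi_b)+\kappa^2\ip ux.
\end{align*}
Let $A$ be the image of $P$ under $g$, and let
\[
G=g\big(\{x\in K:\ip{u_i}x\ge(\xi_a+\xi_b)/2\}\big).
\]

Apply Lemma~\ref{le:ex} to $(A_1,A_2)=(P,A)$ and $\ell=\ip{u_i}\cdot$, with thresholds $t_1,t_2$ and tolerance $\omega$. Here $p_1<p_2=a$. The smaller slab contains $H_i\cap K$. For large $M$, the part of the larger slab inside $g(K)$ lies in $G$. Hence $T(P)(H_i)<T(A)(G)$.

Apply the lemma again to $(A_1,A_2)=(A,P)$ and $\ell=\ip u\cdot$, with thresholds $\tau_i-\nu/2$ and $\tau_i$ and tolerance $\kappa(\xi_a-\xi_b)/4$. As $\kappa\to0$ we have $p_1\to b<\beta_i=p_2$. For small $\kappa$, the smaller slab contains $G$ and the larger slab lies in $S_i$. Hence $T(A)(G)<T(P)(S_i)$, and \eqref{eq:goal} follows.
\end{proof}

\section{Proof of Theorem \ref{th:equal}}\label{ap:equal}
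For a centered log-concave real variable $U$, define $J_U(x)=\mathrm{sign}(x)\Lambda_U^*(x)$. This is an increasing homeomorphism from the interior of the support onto $\R$.

\begin{lemma}\label{le:rigid}
Let $U,V$ be centered log-concave real variables. If $J_U(U)$ and $J_V(V)$ have the same law, then $U$ has the law of a positive multiple of $V$.
\end{lemma}
\begin{proof}
Let $P$ be the law of $V$ and $I$ the interior of its support. The increasing map $\varphi=J_U^{-1}\circ J_V$ sends $P$ to the law of $U$, and $\Lambda_U^*\circ\varphi=\Lambda_V^*$. Put $\psi(y)=\varphi(y)/y>0$. This extends continuously to $0$ with a positive value, because $\Lambda_V^*(y)\sim y^2/(2\E V^2)$ and likewise for $U$. We must show that $\psi$ is constant. Exchanging $U$ and $V$ replaces $\psi$ by $1/(\psi\circ\varphi^{-1})$, so every statement about $\inf\psi$ has a counterpart for $\sup\psi$.

\emph{Step 1: a minimum principle.} For $y\in I$, let $Q_y=e^{sv-\Lambda_V(s)}P(dv)$ be the tilt with mean $y$. The parameter $s=s(y)$ is increasing and has the sign of $y$. By H\"older's inequality, $\varphi$ is $Q_y$-integrable. The Gibbs variational inequality gives, for all $t$,
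\[
t\,\E_{Q_y}\varphi-\Lambda_U(t)\le\mathrm{KL}(Q_y\|P)=\Lambda_U^*(\varphi(y)).
\]
Thus $\Lambda_U^*(\E_{Q_y}\varphi)\le\Lambda_U^*(\varphi(y))$, and so
\begin{equation}\label{eq:gibbs}
(\E_{Q_y}\varphi)/y\le\varphi(y)/y\qquad(y\ne0).
\end{equation}
Since $\E\varphi(V)=0$, this can be written as
\begin{equation}\label{eq:super}
\psi(y)\ge\int\psi\,k_y\,dP,\qquad k_y(v)=\frac{v(e^{sv}-1)}{y\,e^{\Lambda_V(s)}}.
\end{equation}
The function $k_y$ is positive off $0$, and $\int k_y\,dP=1$ because $\E V=0$. By Fatou's lemma, \eqref{eq:super} also holds at $y=0$ with $k_0(v)=v^2/\E V^2$. Hence $\psi$ is constant if it attains its infimum or, by exchange, its supremum. Assume from now on that it attains neither. Then $a=\inf\psi$ is approached along a sequence tending to an end of $I$. Reflecting both variables if necessary, we take this to be the right end.

\emph{Step 2: $\psi$ converges to $a$ at that end.} If the end is finite, this follows from the monotonicity of $\varphi$. Suppose it is $+\infty$ and $\limsup\psi>a$ there. By monotonicity of $\varphi$, there are $\delta>0$ and arbitrarily large $z$ with $\psi\ge a+\delta$ on $[z,(1+\delta)z]$.

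Put $m=\E[V\mid V>0]$ and $F(v)=\varphi(v)-av$. For $y>0$, let $Q_y'$ be the measure $(1-e^{-sv})Q_y(dv)$ on $(0,\infty)$, whose mass is below $1$. We have
\begin{equation}\label{eq:barrier}
F(y)\ge\int F\,dQ_y',\qquad y-m\le\int(v-m)\,dQ_y'.
\end{equation}
The first inequality is \eqref{eq:super} for $\psi-a\ge0$, with the negative half-line dropped. For the second, the choice of $m$ makes the integral equal to $\int_{v>0}(v-m)\,dQ_y\ge y-m$.

Let $m\le y\le z$ and $Y\sim Q_y$. As $Y$ is log-concave, its hazard rate is nondecreasing. Let $\lambda$ be its value at $y$. The density of $Y$ is at most $\lambda$ to the left of $y$, and $\Pb(Y\le y)\ge1/e$ by Proposition~\ref{pr:geo}. Also $Q_y\le P$ on the negative half-line, and $\E(-V)_+=\E V_+\le m$. Hence
\[
\frac1{2e^2\lambda}\le\E(y-Y)_+\le y+m\le2z,
\]
so $\lambda\ge1/(30z)$. Given $Y>z$, the excess $Y-z$ is therefore stochastically dominated by an exponential variable of mean $30z$. With $c_0=1-e^{-ms(m)}$, it follows that
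\begin{align*}
\int_{v>z}F\,dQ_y'&\ge c_0\,\delta z\,(1-e^{-\delta/30})\,\Pb(Y>z),\\
\int_{v>z}(v-m)\,dQ_y'&\le31z\,\Pb(Y>z).
\end{align*}
Set $c=c_0\delta(1-e^{-\delta/30})/31$, which does not depend on $z$, and $g(v)=F(v)-c(v-m)$. These bounds and \eqref{eq:barrier} give
\[
g(y)\ge\int_{(0,z]}g\,dQ_y'\qquad(m\le y\le z).
\]
Since $g\ge0$ on $(0,m]$ and $Q_y'$ has mass below $1$, the function $g$ cannot have a negative minimum on $[m,z]$. Letting $z\to\infty$ gives $F(y)\ge c(y-m)$ for all $y\ge m$. So $\liminf_{y\to\infty}\psi(y)\ge a+c$, a contradiction.

\emph{Step 3: a supporting line.} By exchange, $\psi$ also converges to $\sup\psi\in(a,\infty]$ at an end of $I$, necessarily the left one. Fix $\beta$ with $a<\beta<\sup\psi$. The function $\varphi(v)-\beta v=(\psi(v)-\beta)v$ has negative limits at both ends, has mean zero, and vanishes at $0$. It therefore attains a positive maximum $b$ at some $y_0\ne0$.

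If $y_0<0$, then $\E_{Q_{y_0}}\varphi<\beta y_0+b=\varphi(y_0)$, contrary to \eqref{eq:gibbs}. If $y_0>0$, note that $\varphi^{-1}(x)\ge(x-b)/\beta$, with equality at $x_0=\varphi(y_0)>0$ and strict inequality near the ends. Under the tilt of $U$ with mean $x_0$, the mean of $\varphi^{-1}$ then exceeds $\varphi^{-1}(x_0)$. This contradicts \eqref{eq:gibbs} with $U$ and $V$ exchanged.
\end{proof}

\begin{proof}[Proof of the theorem]
The training risk is continuous on a compact parameter set, so minimizers $f_k$ exist. The implication (a)$\Rightarrow$(b) was shown in Section II.

\emph{(b)$\Rightarrow$(c).} Let $\mathcal U$ be the set of centered one-dimensional projections of members of $\mathcal P$. It is closed under sign changes. For $r>0$, put $\pi_U(r)=\Pb(J_U(U)\ge r)$, which is unchanged by positive scaling of $U$. Fix $U_0\in\mathcal U$ with $\Pb(U_0>0)\le1/2$, so that $\pi_{U_0}(r)<1/2$. We show that $\pi_U(r)=\pi_{U_0}(r)$ for all $U\in\mathcal U$ and $r>0$.

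Choose $P_-,P_+\in\mathcal P$ whose centered first coordinates have the laws of $U_0$ and $-\kappa U$, with $\kappa>0$. Tilt $P_-$ in direction $e_1$ and $P_+$ in direction $-e_1$ until the tilted means $x_-,x_+$ satisfy $\Lambda_-^*(x_-)=\Lambda_+^*(x_+)=r$. Take $v$ with $\|v\|=1$ and $\ip{e_1}v=\|e_1\|_*$, and translate $P_+$ so that $x_+=x_-+2\epsilon v$.

The classifier $f_0=(e_1,\ip{e_1}{x_-})$ has risks $\pi_{U_0}(r)$ and $\pi_U(r)$. Lowering its threshold by $\sqrt\kappa$ gives risks that tend to $\pi_{U_0}(r)$ and $0$ as $\kappa\to0$. We may thus fix $\kappa$ so that $W^*<1/2$.

Proposition~\ref{pr:cramer} gives $L(f_k)\le L(f_0)\le e^{-kr}$. Let $f=(w,\theta)$, with $|w|=1$, be a limit point of $f_k$. Suppose the interior of $E_\pm(f)$ contained a point with $\Lambda_\pm^*<r$. A fixed ball around that point would lie in $E_\pm(f_k)$ along a subsequence, contradicting the large deviation lower bound. Since $x_\pm$ is a limit of points with $\Lambda_\pm^*<r$, we conclude that
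\[
\ip w{x_-}\le\theta,\qquad\ip w{x_+}\ge\theta+2\epsilon\|w\|_*.
\]
Both are equalities, because $\ip w{x_+-x_-}\le2\epsilon\|w\|_*$. So $w$ is an outer normal of $\{\Lambda_-^*\le r\}$ at $x_-$, where the gradient is a positive multiple of $e_1$. Hence $f_k\to f_0$, and (b) gives $\pi_U(r)=\pi_{U_0}(r)$.

Applying this to both $U$ and $-U$ shows that $J_U(U)$ has the same law for all $U\in\mathcal U$. By Lemma~\ref{le:rigid}, all members of $\mathcal U$ with unit variance have one law. By the Cram\'er--Wold theorem, all members of $\mathcal P$ with mean zero and identity covariance coincide. This common law is then rotation-invariant, which proves (c).

\emph{(c)$\Rightarrow$(a).} All standardized projections have the law of one symmetric variable $U$. For any classifier, the true risk and the training risk of class $y$ are $\Pb(U\ge m_y)$ and $\Pb(\bar U_k\ge m_y)$ for the same number $m_y$. Given $W^*<\beta<1/2$, choose $0<m<m'$ with $\Pb(U\ge m)=\beta$ and $\Pb(U\ge m')>W^*$. A minimizer of $W$ has $L\le e^{-k\Lambda_U^*(m')}$. Every classifier with $W>\beta$ has
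\[
L\ge\alpha_{\min}\Pb(\bar U_k\ge m)\ge e^{-k\Lambda_U^*(m)-o(k)},
\]
which is larger for all large $k$.
\end{proof}

\section{Proof of Theorem \ref{th:two}}\label{ap:two}
\begin{proof}[Proof of (a)]
We work in a coordinate plane. By enlarging the unit of length, we may assume that $\epsilon$ is as small as needed. Let $B$ put mass $p$ on each of $b_1=(11,20)$ and $b_2=(11,10)$, and mass $1/2-p\ge2p$ on each of $b_3=(-14,10)$ and $b_4=(-20,11)$. Let $O(x_1,x_2)=(-x_2,x_1)$ and $A=OB$. The atoms $a_j=Ob_j$ of $A$ are
\begin{align*}
a_1&=b_4,&a_2&=(-10,11),\\
a_3&=(-10,-14),&a_4&=(-11,-20).
\end{align*}
Give $O^jB$ the label $(-1)^j$. The four pairs are $\{O^jB,O^{j+1}B\}$ for $j=0,1,2,3$. We treat $\{B,A\}$. The argument for the other pairs is its rotation.

One of the classes must err at $a_1=b_4$. The score $3x_2-x_1-43.5$, taken positive for $B$, errs only at $a_1$ and $b_2$. Thus $W^*=p$.

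Suppose $W(f)<2p$. Then $f$ is correct on all heavy atoms. It therefore errs at $a_1$, and so must be correct at $a_2$. Its score is positive at $b_3$ and negative at $a_2$ and $a_3$. Hence the score decreases along the cone $\Gamma=\{-6x_1\le x_2\le x_1/4\}$ spanned by $a_2-b_3=(4,1)$ and $a_3-b_3=(4,-24)$. It is negative on the first of the following boxes and positive on the second:
\begin{align*}
Z&=[9,11]\times[10,15]\subseteq a_2+\Gamma,\\
G&=[-20,-15]\times[9.75,11]\subseteq b_3-\Gamma.
\end{align*}
So $2L(f)\ge T(A)(G)+T(B)(Z)$.

The classifier $f'$ with score $x_2-9.9$ has $W(f')=2p$. It makes no error on the convex hull of the atoms of $B$. Its errors on the hull of the atoms of $A$ lie in $[-20,-10]\times[9.75,11]\subseteq G\cup OZ$. So $2L(f')\le T(A)(G)+T(A)(OZ)$.

A guarantee below $2p$ therefore forces $T(B)(Z)<T(OB)(OZ)$. With $t_j=T(O^jB)(O^jZ)$, the four guarantees give $t_0<t_1<t_2<t_3<t_0$, which is impossible.
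\end{proof}

\begin{proof}[Proof of (b)]
Fix pairwise nonparallel vectors $u_1,u_2,\dots$ that are dense in the unit sphere. For $|w|=1$, let $c_j=\ip w{u_j}$ and $\tau_j=|w-c_ju_j|$. Choose $\delta_k\in(0,1)$ so that, for each $w$, at most one $j\le k$ has $\tau_j<\delta_k$. Put $\sigma=k^k/\delta_k$.

The rule $T_k$ picks $j\le k$ uniformly and computes the median $m$ of $2k+1$ independent projections $\ip{u_j}X$ from the class. It outputs $mu_j+\sigma G$, where $G$ is standard Gaussian on $u_j^\perp$.

Fix two classes with $W^*<1/2$. Constants below depend only on these classes and the attack. Let $L_j(f)$ be the training risk given $j$. The projection of an output on $w$ is $c_jm+\sigma\tau_jg$, where $m$ is bounded and $g$ is an independent standard normal variable. Hence
\begin{equation}\label{eq:noise}
|L_j(f)-1/2|=O(1/(\sigma\tau_j)).
\end{equation}
If $j(f)$ minimizes $\tau_j$ over $j\le k$, then uniformly in $f$,
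\[
kL(f)=(k-1)/2+L_{j(f)}(f)+O(k^{1-k}).
\]

Let $\phi_k(p)=\Pb(\mathrm{Bin}(2k+1,p)>k)$. For $0<p<1/2$ we have $\phi_k(p)^{1/k}\to4p(1-p)$. Fix $W^*<\beta<\beta'<1/2$. By continuity, some classifier $f^\circ$ with normal $u_i$ has $W(f^\circ)\le\beta$, and then $L_i(f^\circ)\le\phi_k(\beta)$. For $k\ge i$, any $f$ with $L(f)\le L(f^\circ)$ satisfies, with $j=j(f)$,
\[
L_j(f)\le\phi_k(\beta)+O(k^{1-k}).
\]
The right side tends to $0$, so \eqref{eq:noise} gives $\tau_j=O(1/\sigma)$.

Let $p_y$ be the true mass of the error set of class $y$ after $\ip wx$ is replaced by $\ip{c_ju_j}x$. The symmetry of $g$ gives $L_j(f)\ge\phi_k(p_y)/4$, so $p_y\le\beta'$ for large $k$. Halfspace probabilities under a density are uniformly continuous on $\{1/2\le|w|\le1\}\times[-\infty,\infty]$. As $\tau_j\to0$, we get $W(f)\le\beta'+o(1)$ uniformly over all such $f$. Thus $T_k$ guarantees $\beta'+o(1)$, and $\beta'$ can be taken arbitrarily close to $W^*$.
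\end{proof}
\end{document}
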